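\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\paragraph}[1]{\textbf{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\rrank}{\operatorname{rrank}}
\newcommand{\rrankp}{\operatorname{rrank}^+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dividing by the Threshold:\\
Short Proofs for Non-Negative Rounding Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary matrix can often be described compactly as the rounded product of
two thin real matrices. Which matrices arise if the factors are non-negative
vectors? How many extra dimensions does non-negativity cost? And how much work
does it take to find out? Neumann, Gemulla, and Miettinen proved that the
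first question leads exactly to the nested matrices, and that two extra
dimensions always suffice. In this paper, we derive both results by dividing
each column by its own threshold. Each direction of the nestedness theorem
then takes one line. The same step extends the theorem to all ranks and
replaces the long computation behind the second result. It also lowers the
cost of non-negativity to one dimension, which is optimal at every positive
rank.
\end{abstract}

\section{Introduction}

An analyst who factorizes binary data often wants non-negative factors,
because they are easier to interpret. If the product is rounded afterwards, it
is not obvious what such factors can express. Neumann, Gemulla, and
Miettinen~\cite{NGM} introduced \emph{rounding rank} and its non-negative
variant to answer questions of this kind. Their central structural
result~\cite[Th.~11]{NGM}, which we take as their main theorem, says that a
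non-zero matrix has non-negative rounding rank~1 precisely when it is
\emph{nested}. They also showed that non-negativity raises the rounding rank
by at most~2~\cite[Prop.~7]{NGM}.

But what is needed to prove these facts? Suppose that column $j$ of a matrix
compares a score $x$ with a threshold $t_j>0$ of its own. Testing $x\ge t_j$
is the same as rounding $x/(2t_j)$, and rescaling a column changes neither
rank nor signs. A nested matrix is already of this form: the score is the row
sum, and the threshold is the position of the column. This gives its
factorization at once (Section~\ref{sec:nested}). An arbitrary factorization
can be brought into the same form, with non-negative factors, by two
translations (Section~\ref{sec:higher}).

The two simplifications differ in size. The published proof of the nestedness
theorem is already short. Ours keeps its outline and removes two of its
ingredients, so the saving there is modest. The bound on non-negative rounding
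rank has the longest proof in~\cite{NGM}, and here a few lines give a stronger
statement. None of our proofs relies on a cited result.

\section{Definitions and Background}

We first fix notation and then describe the earlier work on which we build.
The letter $B$ always stands for a matrix in $\{0,1\}^{m\times n}$.

\subsection{Definitions}

For a statement $P$, let $[P]$ be $1$ if $P$ holds and $0$ otherwise. Put
$\round(x)=[x\ge 1/2]$, and round matrices entry by entry.

\paragraph{Rounding ranks}
The \emph{rounding rank} $\rrank(B)$ is the least $k$ for which
$B=\round(LR^T)$ with $L\in\R^{m\times k}$ and $R\in\R^{n\times k}$.
Equivalently, it is the least rank of a real matrix that rounds to $B$.
Requiring $L,R\ge0$ gives the \emph{non-negative rounding rank} $\rrankp(B)$.
In terms of the rows of the factors, $B_{ij}=\round(\ip{L_i}{R_j})$. Reading
the $L_i$ as points and the $R_j$ as normal vectors of hyperplanes gives the
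geometric form of the definition~\cite[Th.~1]{NGM}.

Multiplying $L$ by $2\tau$ replaces the threshold $1/2$ by any $\tau>0$, so
all results below hold for every positive threshold. For $\tau\le0$,
non-negative factors produce only the all-one matrix.

\paragraph{Nestedness}
Call $B$ \emph{directly nested} if $B_{ij}=1$ implies $B_{i'j'}=1$ whenever
$i'\le i$ and $j'\le j$. Call it \emph{nested} if some permutation of its rows
and of its columns makes it directly nested.\footnote{The formal definition
in~\cite{NGM} is printed with $i'<i$ and $j'<j$, which would admit the
$2\times2$ identity matrix. The informal definition and the proof given there
show that weak inequalities are intended.}

\subsection{Related Work}

Nested matrices were studied in data mining by Mannila and Terzi~\cite{MT}.
They are also known as Guttman scales~\cite{Guttman}, Ferrers
relations~\cite{Riguet}, biorders~\cite{DDF}, and difference
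graphs~\cite{HPS}. It is classical that they are the matrices of the form
$B_{ij}=[a_i\ge b_j]$ with real $a_i,b_j$~\cite{DF,DDF}. The nestedness
theorem is the multiplicative form of this fact, and comparing row sums with
column positions is not a new idea. A symmetric counterpart relates threshold
graphs to dot product graphs of dimension one~\cite{FSTZ}.

The proof of $\rrankp(B)\le\rrank(B)+2$ in~\cite{NGM} adapts a construction of
Paturi and Simon~\cite{PS}. We use instead a device of Gillis and
Kumar~\cite[Sec.~2.1]{GK}, who make \emph{one} factor of an exact
factorization non-negative at the cost of one dimension. They pad the other
factor so that its rows sum to zero, and then translate along the all-one
vector. Under rounding, the second factor can be translated as well, since
this only moves the column thresholds. We are not aware of earlier statements
of the results in Section~\ref{sec:higher}.

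\section{Nested Matrices}
\label{sec:nested}

We now prove the main theorem.

\begin{theorem}[{\cite[Th.~11]{NGM}}]
\label{thm:nested}
A non-zero binary matrix $B$ is nested if and only if $\rrankp(B)=1$.
\end{theorem}

\begin{proof}
Both properties are invariant under permuting rows and columns, and $B\ne0$
excludes $\rrankp(B)=0$.

$\Rightarrow$: If $B$ is directly nested with row sums $p_i$, then
\begin{equation}
\label{eq:nested}
B_{ij}=[p_i\ge j]=\round\Bigl(p_i\cdot\frac1{2j}\Bigr).
\end{equation}

$\Leftarrow$: If $B_{ij}=\round(l_ir_j)$ with $l,r\ge0$, permute so that $l$
and $r$ are non-increasing. For $B_{ij}=1$, $i'\le i$, and $j'\le j$, we get
$l_{i'}r_{j'}\ge l_ir_j\ge1/2$, so $B_{i'j'}=1$.
\end{proof}

\paragraph{Comparison of the proofs}
The forward direction in~\cite{NGM} first uses the fact that sorting a nested
matrix by its row and column sums makes it directly nested. It then turns the
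difference $p_i-j$ into a product by exponentiation, with factors $2^{p_i-1}$
and $2^{-j}$. Identity~\eqref{eq:nested} needs neither step. Its left factor
is the vector of row sums itself, and its numerators and denominators are at
most $2n$ rather than $2^n$. The backward direction is that of~\cite{NGM},
condensed into one inequality.

Note that~\eqref{eq:nested} only requires the ones of each row to form an
initial segment. The proof therefore also covers the informal definition
in~\cite{NGM}, where only the columns are reordered, and shows that the two
definitions agree.

\section{Higher Ranks}
\label{sec:higher}

In this section we apply the division in~\eqref{eq:nested} to vectors.

\subsection{Characterization of Non-Negative Rounding Rank}

The next theorem describes $\rrankp$ without any sign constraint. Non-negative
factors of dimension $d+1$ express the same matrices as arbitrary factors of
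dimension $d$ together with a bias for each row and each column.

\begin{theorem}
\label{thm:bias}
For every integer $d\ge0$, these two conditions are equivalent:
\begin{enumerate}
\item $\rrankp(B)\le d+1$.
\item There are $u_i,v_j\in\R^d$ and $a_i,b_j\in\R$ such that
$B_{ij}=[\ip{u_i}{v_j}+a_i\ge b_j]$ for all $i,j$.
\end{enumerate}
\end{theorem}

\begin{proof}
$2\Rightarrow1$: Let $\one$ be the all-one vector in $\R^{d+1}$. Put
\[
x_i=\Bigl(u_i,\ \frac{a_i}{c}-\sum_{h=1}^d u_{ih}\Bigr),
\qquad y_j=(v_j,0)+c\one,
\]
where $c>0$ is so large that all entries of all $y_j$ are positive. The
entries of $x_i$ sum to $a_i/c$, so $\ip{x_i}{y_j}=\ip{u_i}{v_j}+a_i$. Now
take $s$ so large that every vector $x_i+s\one$ is non-negative and every
number $t_j=b_j+s\ip{\one}{y_j}$ is positive. Then
\begin{equation}
\label{eq:general}
\begin{split}
B_{ij}&=[\ip{x_i+s\one}{y_j}\ge t_j]\\
&=\round\Bigl(\Bigl\langle x_i+s\one,\ \frac{y_j}{2t_j}\Bigr\rangle\Bigr),
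\end{split}
\end{equation}
and both vectors in the last inner product are non-negative.

$1\Rightarrow2$: Take non-negative factors with exactly $d+1$ columns, adding
zero columns if necessary. Write their rows as $(u_i,a_i)$ and $(w_j,z_j)$, so
that
\[
B_{ij}=[\ip{u_i}{w_j}+a_iz_j\ge1/2].
\]
We may assume $z_j>0$. Indeed, a small enough increase of $z_j$ preserves the
ones because $a_i\ge0$, and it preserves the zeros because they are finitely
many strict inequalities. Dividing by $z_j$ gives condition~2 with
$v_j=w_j/z_j$ and $b_j=1/(2z_j)$.
\end{proof}

For $d=0$, $a_i=p_i$, and $b_j=j$, we can take $c=1$ and $s=0$. Then
\eqref{eq:general} is exactly~\eqref{eq:nested}.

\subsection{Comparison of the Ranks}

Constant biases give the following strengthening of~\cite[Prop.~7]{NGM}.

\begin{corollary}
\label{cor:gap}
$\rrank(B)\le\rrankp(B)\le\rrank(B)+1$.
\end{corollary}

\begin{proof}
The first inequality holds by definition. For the second, let
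$B=\round(LR^T)$ with $d=\rrank(B)$ columns in each factor. Apply
Th.~\ref{thm:bias} with $u_i=L_i$, $v_j=R_j$, $a_i=0$, and $b_j=1/2$.
\end{proof}

The proof of the weaker bound in~\cite{NGM} transforms each factor three times
and follows the inner products through four displayed computations. The proof
above uses only the first half of Th.~\ref{thm:bias}. The one remaining
dimension cannot be saved.

\begin{proposition}
\label{prop:tight}
For $k\ge1$, let $T_k$ be the matrix whose rows are all vectors in
$\{0,1\}^{k+1}$ except the all-one vector. Then $\rrank(T_k)=k$ and
$\rrankp(T_k)=k+1$.
\end{proposition}

We defer the verification to the appendix.

\section{Conclusions}

Non-negative rounding rank does not change when every column gets its own
positive threshold. In dimension one, this observation factorizes every nested
matrix. In higher dimensions, it lets us translate the factors into the
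non-negative orthant. Since the construction is explicit, any thresholded
factorization with row and column biases can be converted into a non-negative
one with one more dimension and the same binary reconstruction.

By Cor.~\ref{cor:gap}, the gap between the two rounding ranks is always $0$
or~$1$. Among matrices of rounding rank~1, nestedness decides which case
occurs. Is there a combinatorial criterion for rounding rank~2?

\begin{thebibliography}{11}

\bibitem{DDF}
J.-P. Doignon, A.~Ducamp, and J.-C. Falmagne.
On realizable biorders and the biorder dimension of a relation.
\emph{J. Math. Psych.}, 28:73--109, 1984.

\bibitem{DF}
A.~Ducamp and J.-C. Falmagne.
Composite measurement.
\emph{J. Math. Psych.}, 6:359--390, 1969.

\bibitem{Dudley}
R.~M. Dudley.
Central limit theorems for empirical measures.
\emph{Ann. Probab.}, 6:899--929, 1978.

\bibitem{FSTZ}
C.~M. Fiduccia, E.~R. Scheinerman, A.~Trenk, and J.~S. Zito.
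Dot product representations of graphs.
\emph{Discrete Math.}, 181:113--138, 1998.

\bibitem{GK}
N.~Gillis and A.~Kumar.
Exact and heuristic algorithms for semi-nonnegative matrix factorization.
\emph{SIAM J. Matrix Anal. Appl.}, 36, 2015. arXiv:1410.7220.

\bibitem{Guttman}
L.~Guttman.
A basis for scaling qualitative data.
\emph{Amer. Sociol. Rev.}, 9:139--150, 1944.

\bibitem{HPS}
P.~L. Hammer, U.~N. Peled, and X.~Sun.
Difference graphs.
\emph{Discrete Appl. Math.}, 28:35--44, 1990.

\bibitem{MT}
H.~Mannila and E.~Terzi.
Nestedness and segmented nestedness.
In \emph{KDD}, 2007.

\bibitem{NGM}
S.~Neumann, R.~Gemulla, and P.~Miettinen.
What you will gain by rounding: Theory and algorithms for rounding rank.
In \emph{ICDM}, 2016. arXiv:1609.05034.

\bibitem{PS}
R.~Paturi and J.~Simon.
Probabilistic communication complexity.
\emph{J. Comput. Syst. Sci.}, 33:106--123, 1986.

\bibitem{Riguet}
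J.~Riguet.
Les relations de Ferrers.
\emph{C. R. Acad. Sci. Paris}, 232:1729--1730, 1951.

\end{thebibliography}

\appendix

\subsection{Proof of Proposition~\ref{prop:tight}}

The lower bound adapts the usual linear dependence argument for the VC
dimension of half-spaces (see, e.g.,~\cite{Dudley}).

\begin{proof}
In each row of $T_k$, replace one zero by minus the number of ones in that
row. The new matrix rounds to $T_k$, and its $k+1$ columns sum to zero. Hence
$\rrank(T_k)\le k$.

Suppose that $T_k=\round(LR^T)$ for non-negative $L$ and $R$ with $k$ columns.
The $k+1$ rows of $R$ satisfy a relation $\sum_j\lambda_jR_j=0$ with
$\lambda\ne0$. Negating $\lambda$ if necessary, we have $\sum_j\lambda_j\ge0$.
Every column of $T_k$ contains a one, so every $R_j$ is non-zero. As the $R_j$
are also non-negative, some $\lambda_j$ is negative. Thus $T_k$ has a row $i$
with ones exactly where $\lambda_j\ge0$. In the identity
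\[
\sum_j\lambda_j\Bigl(\ip{L_i}{R_j}-\frac12\Bigr)=-\frac12\sum_j\lambda_j,
\]
all terms on the left are non-negative, and those with $\lambda_j<0$ are
positive. The right side is at most $0$, a contradiction.

Together with Cor.~\ref{cor:gap}, this gives
\[
k+1\le\rrankp(T_k)\le\rrank(T_k)+1\le k+1. \qedhere
\]
\end{proof}

\end{document}
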